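\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ts}{\Theta^\star}
\newcommand{\To}{\Theta^\circ}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Hypergradient descent on the weighted Graphical Lasso\\ attains the oracle rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Résumé --} Nous étudions le réglage, sur des données de validation, d'un poids par coefficient du Graphical Lasso. L'optimum global de ce problème surapprend. La descente d'hypergradient projetée atteint pourtant la vitesse oracle, qu'aucun choix d'un paramètre unique ne permet d'obtenir.

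\medskip
\noindent\textbf{Abstract --} We study the Graphical Lasso with one penalty weight per entry, tuned on held-out likelihood. For a $p\times p$ precision matrix with $s$ strong nonzero entries and $n$ samples, the best single penalty has squared error at least of order $s\log p/n$. Every global minimizer of the tuning problem has squared error at least of order $\min(1,p^2/n)$. We prove that projected hypergradient descent on the same problem, with a constant step-size, reaches the oracle rate $s/n$ in $O(\log\log p)$ iterations. Neither irrepresentability nor non-degeneracy is assumed.

\section{Introduction}\label{sec:intro}

Let $S$ and $S'$ be the empirical covariance matrices of two independent samples of size $n$ from $\mathcal N(0,\Sigma)$, used for training and for validation. The weighted Graphical Lasso (GLASSO) estimates $\Ts=\Sigma^{-1}\in\bbR^{p\times p}$ by
\begin{equation}\label{eq:inner}
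\hat\Theta(\Lambda)=\argmin_{\Theta\succ0}\ \underbrace{-\logdet\Theta+\ip{S}{\Theta}+\ip{\Lambda}{|\Theta|}}_{=\Phi(\Theta,\Lambda)},
\end{equation}
where $\Lambda$ is a symmetric matrix of nonnegative weights. Choosing the weights by held-out likelihood is the bilevel problem
\begin{equation}\label{eq:outer}
\min_\Lambda\ \cL(\Lambda)=\cC(\hat\Theta(\Lambda)),\qquad \cC(\Theta)=-\logdet\Theta+\ip{S'}{\Theta}.
\end{equation}
Pouliquen, Gon\c{c}alves, Massias and Vayer \cite{source} computed the \emph{hypergradient} $\nabla\cL$ and used it to tune all the weights at once. In their experiments this lowers the criterion. They leave open how much is really gained, whether $\cC$ is a good proxy for the estimation error, and how to choose the step-size given the non-convexity of $\cL$. There is reason for doubt, since \eqref{eq:outer} has as many hyperparameters as the unrestricted model has parameters.

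In this paper we address these questions. Suppose that $\Ts$ is well conditioned and has $s\le p^{2-\delta}$ nonzero entries, all sufficiently strong, and that $n$ exceeds a large multiple of $s\log p$. We obtain the following bounds on the squared Frobenius error.
\begin{center}
\begin{tabular}{lll}
Best scalar penalty, chosen knowing $\Ts$ & $\gtrsim s\log p/n$ & Section~\ref{sec:scalar}\\
Any global minimizer of \eqref{eq:outer} & $\gtrsim\min(1,p^2/n)$ & Section~\ref{sec:matrix}\\
Projected hypergradient descent on \eqref{eq:outer} & $\lesssim s/n$ & Section~\ref{sec:descent}
\end{tabular}
\end{center}
The last rate is the parametric rate of a model whose graph is known. The first-order method therefore beats every grid-search over a scalar penalty, and it also beats the exact solution of its own optimization problem.

The main result is the last line, Theorem~\ref{thm:main}, which also covers weak entries and approximate sparsity. Its proof has two parts. First, up to statistical error, the hypergradient is the gradient of a smooth \emph{convex} function. Second, the whole trajectory can be reconstructed from $O(s)$ entries of the data, read one after the other with little outside help. Those entries therefore carry noise of typical size, although they are selected adaptively.

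\paragraph{Related work}
The scalar GLASSO has squared error $O(s\log p/n)$ under eigenvalue conditions \cite{rothman}, and recovers the graph under irrepresentability \cite{ravikumar}. Oracle rates are known for concave penalties and for the reweighting schemes derived from them \cite{fan,loh,sun}. There the weights follow a formula designed to remove the bias. Our claim is that weights learned by differentiating a validation loss \cite{bengio,bertrand,source} reach this rate too, and we know of no earlier guarantee of that kind. General bounds for tuning grow with the number of hyperparameters \cite{feng,le}, here of order $p^2$, or rely on smoothness of the inner problem \cite{bao}. Exact tuning is NP-hard already for the scalar Lasso \cite{sharma}. In \cite{cardinality}, tuning one penalty per feature is reduced to fitting the validation data under sign conditions, as an explanation of why it can overfit. Section~\ref{sec:matrix} starts from the same kind of description and proves a risk lower bound. Other borrowed ideas are credited where they are used.

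\paragraph{Notation}
The Frobenius, operator and entry-wise maximum norms are $\norm\cdot$, $\norm\cdot_{\rm op}$ and $\norm\cdot_\infty$. Absolute values, signs and the order $\le$ act entry-wise, and $\odot$ is the entry-wise product. Sets of entries $e=(i,j)$ are always symmetric. A \emph{pair} is an entry up to transposition, possibly diagonal. The matrix $Y_Q$ equals $Y$ on $Q$ and $0$ elsewhere. The noise matrices are $N=S-\Sigma$ and $N'=S'-\Sigma$. The inverse of $\Theta$, $\Theta_t$, \dots\ is written $W$, $W_t$, \dots. Unless stated otherwise, the positive constants $c,C$ and those hidden in $\lesssim$, $\gtrsim$, $\asymp$ depend only on the number $\kappa$ below. They may change from line to line.

\section{The scalar case}\label{sec:scalar}

The following assumption is in force throughout.

\begin{assumption}[Bounded spectrum]
We have $p\ge2$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.
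\end{assumption}

\paragraph{Optimality and curvature}
Problem \eqref{eq:inner} has at most one solution, and has one if $S\succ0$. By Fermat's rule, $\Theta\succ0$ is the solution if and only if $Z=W-S$ satisfies
\begin{equation}\label{eq:kkt}
|Z|\le\Lambda,\qquad Z\odot\Theta=\Lambda\odot|\Theta|.
\end{equation}
Let $\cD(\Theta_1,\Theta_2)=-\logdet\Theta_1+\logdet\Theta_2+\ip{W_2}{\Theta_1-\Theta_2}$. If $\Theta=\hat\Theta(\Lambda)$, then \eqref{eq:kkt} gives, for all $\Theta_1\succ0$,
\begin{equation}\label{eq:gap}
\Phi(\Theta_1,\Lambda)-\Phi(\Theta,\Lambda)=\cD(\Theta_1,\Theta)+\sum_e\big(\Lambda_e|\Theta_{1,e}|-Z_e\Theta_{1,e}\big),
\end{equation}
and every term of the sum is nonnegative. On the convex set $\cO=\{\Theta:\norm{\Theta-\Ts}_{\rm op}<1/(2\kappa)\}$, all eigenvalues lie in $[1/(2\kappa),2\kappa]$. Hence, for $\Theta_1,\Theta_2\in\cO$,
\begin{equation}\label{eq:curv}
\cD(\Theta_1,\Theta_2)\asymp\ip{W_2-W_1}{\Theta_1-\Theta_2}\asymp\norm{W_1-W_2}^2\asymp\norm{\Theta_1-\Theta_2}^2 .
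\end{equation}

\paragraph{The noise}
We use two standard bounds \cite[Ch.~2 and 6]{wainwright}. If $n\ge\log p$ and $V$ is a set of at most $cn$ variables, then
\begin{equation}\label{eq:tails}
\bbP\Big(\norm N_\infty>C\sqrt{\tfrac{\log p}{n}}\Big)\le\frac1{16p},\qquad
\bbP\Big((S_{ij})_{i,j\in V}\not\succeq\tfrac1{2\kappa}I\Big)\le e^{-cn}.
\end{equation}
Let $v_j\in\bbR^n$ hold the training observations of variable $j$. Given $v_1,\dots,v_{j-1}$, it is a vector of their span plus an $\mathcal N(0,\sigma_j^2I)$ vector, where $\sigma_j^2$ is at least the smallest eigenvalue of $\Sigma$. So, whenever the leading $(j-1)\times(j-1)$ block of $S$ is $\succeq I/(2\kappa)$,
\begin{equation}\label{eq:column}
\sqrt n\,(S_{ij})_{i<j}\ \text{ is conditionally Gaussian with covariance }\succeq(2\kappa)^{-2}I .
\end{equation}

A single penalty must be large to suppress the noise and small to limit the bias. The next result adapts this familiar conflict (see \cite{bellec} for the Lasso) to the GLASSO.

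\begin{theorem}\label{thm:scalar}
Fix $\delta\in(0,1)$. Suppose that $\Ts$ has $s\le p^{2-\delta}$ nonzero entries, each at least $\sqrt{\log p/n}$ in absolute value, and that $n\ge s\log p$. If $p\ge C$, then with probability at least $0.99$,
\[
\inf_{\mu\ge0}\norm{\hat\Theta(\mu\mathbf 1\mathbf 1^\top)-\Ts}^2\ge c\,\frac{s\log p}n .
\]
Here $c$ and $C$ depend on $\kappa$ and $\delta$.
\end{theorem}

\begin{proof}
Let $x=\sqrt{a\log p/n}$. Choose $a=a(\kappa,\delta)\le1$ so that, for large $p$, a standard Gaussian exceeds $2\kappa\sqrt n\,x$ with probability at least $p^{-\delta/2}$. The vector in \eqref{eq:column} is distributed as an $\mathcal N(0,(2\kappa)^{-2}I)$ vector plus an independent one. Given the latter, the events $|N_{ij}|\ge x$, $i<j$, are independent and each has probability at least $p^{-\delta/2}$. Apply Chernoff's bound to each $j>p/2$, and use \eqref{eq:tails}, noting that $n\ge p\log p$. With probability tending to one, at least $cp^{2-\delta/2}\ge s$ entries satisfy $|N_e|\ge x$. Let $T$ be the support of $\Ts$. Since $\mathbb E\norm{N_T}^2\lesssim s/n$, we also have $\norm{N_T}\le\sqrt s\,x/8$ with probability tending to one.

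Suppose that the solution $\Theta$ for some $\mu$ satisfies $\norm{\Theta-\Ts}\le\gamma\sqrt s\,x$, with $\gamma$ a small constant. Then $\Theta\in\cO$, $\norm{W-\Sigma}\le\sqrt s\,x/8$, and $\Theta$ is nonzero on at least half of $T$. By \eqref{eq:kkt}, $\mu\sqrt{s/2}\le\norm{(W-S)_T}\le\sqrt s\,x/4$, so $\mu\le x/2$. But then $|W-\Sigma|_e\ge|N_e|-\mu\ge x/2$ on $s$ entries, a contradiction.
\end{proof}

\section{Matrix of hyperparameters}\label{sec:matrix}

We now minimize $\cL$ exactly over all matrices with $0\le\Lambda\le\lambda$, allowing $\lambda=\infty$. By \eqref{eq:kkt}, a matrix $\Theta\succ0$ equals $\hat\Theta(\Lambda)$ for such a $\Lambda$ if and only if
\begin{equation}\label{eq:reach}
\norm{W-S}_\infty\le\lambda\quad\text{and}\quad(W-S)\odot\Theta\ge0,
\end{equation}
in which case $\Lambda=|W-S|$ works. These conditions are closed, so a minimizer exists when $S,S'\succ0$.

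\begin{proposition}\label{prop:stationary}
Let $S\succ0$, and let $\Theta\in\cO$ minimize $\cC$ subject to \eqref{eq:reach}. Put $Z=W-S$, $Z'=W-S'$, and
\[
B=\{e:|Z_e|\in\{0,\lambda\}\},\qquad A=\{e\notin B:Z_eZ'_e>0\}.
\]
Then $\norm{Z'_A}\lesssim\norm{Z'_B}$.
\end{proposition}

\begin{proof}
We have $\Theta=\hat\Theta(|Z|)$. For small $u>0$, let $\Theta_u$ minimize $\Phi(\cdot,|Z|)$ among the matrices that agree with $\Theta+uZ'_A$ outside $B$. Since $Z\odot(\Theta+uZ'_A)\ge0$, identity \eqref{eq:gap} yields
\[
\cD(\Theta_u,\Theta)\le\Phi(\Theta+uZ'_A,|Z|)-\Phi(\Theta,|Z|)=\cD(\Theta+uZ'_A,\Theta).
\]
By \eqref{eq:curv} and the convexity of $\cD(\cdot,\Theta)$, we get $\norm{\Theta_u-\Theta}\lesssim u\norm{Z'_A}$ for small $u$.

The matrix $\Theta_u$ satisfies \eqref{eq:reach} on $B$ by its own optimality conditions. It satisfies \eqref{eq:reach} outside $B$ by continuity, because $0<|Z_e|<\lambda$ there. As $\nabla\cC(\Theta)=-Z'$,
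\[
0\le\cC(\Theta_u)-\cC(\Theta)\le-u\norm{Z'_A}^2+Cu\norm{Z'_A}\norm{Z'_B}+O(u^2).
\]
Divide by $u$ and let $u\to0$.
\end{proof}

The next bound will also be used in Section~\ref{sec:descent}.

\begin{proposition}\label{prop:density}
Let $n\ge2p$ and let $e_1,\dots,e_k$ be distinct pairs. The law of $\sqrt n(N_{e_1},\dots,N_{e_k})$, restricted to the event $S\succeq I/(2\kappa)$, has a density $f$ with
\[
f(z)\le C^k\ \text{ for all }z,\qquad f(z)\le C^ke^{-c\norm z^2}\ \text{ if }\norm z^2\le n .
\]
\end{proposition}

\begin{proof}
Condition on $v_1,\dots,v_{j-1}$, with the leading block of $S$ being $\succeq I/(2\kappa)$. By \eqref{eq:column}, any $l$ of the variables $\sqrt nS_{ij}$, $i<j$, have joint density at most $C^l$. They depend only on the projection of $v_j$ on the span of $v_1,\dots,v_{j-1}$. Given that projection, $\sqrt nS_{jj}$ is a shift of $\sigma_j^2\chi^2_{n-j+1}/\sqrt n$, whose density is at most $C$. Integrating out $v_p,v_{p-1},\dots,v_1$ in turn gives the first bound. This argument only needs a covariance $\succeq I/(2\kappa)$, so it applies to every precision matrix in $\cO$.

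Fix $z$ with $\norm z^2\le n$. Let $Y$ be the symmetric matrix equal to $z_i/\sqrt n$ on $e_i$ and to $0$ elsewhere, so that $\norm z^2/n\le\norm Y^2\le2$. For a small constant $b$, we have $\Ts-bY\in\cO$ and $\cD(\Ts-bY,\Ts)\le b\norm Y^2/2$. The likelihood ratio of $\Ts$ against $\Ts-bY$ is
\[
\exp\Big(\tfrac n2\big[\cD(\Ts-bY,\Ts)-b\ip YN\big]\Big).
\]
It depends only on the $k$ chosen entries, so $f$ is almost everywhere at most $C^k$ times this ratio. At the point $z$, the ratio is at most $e^{-b\norm z^2/4}$. A countable dense set of matrices $Y$ gives the bound for almost every $z$ simultaneously.
\end{proof}

\begin{theorem}\label{thm:global}
Let $p\ge C$, $n\ge Cp$ and $C\sqrt{\log p/n}\le\lambda\le\infty$. With probability at least $0.99$, every global minimizer $\Lambda^{\rm opt}$ of $\cL$ over $0\le\Lambda\le\lambda$ satisfies
\[
\norm{\hat\Theta(\Lambda^{\rm opt})-\Ts}_{\rm op}\ge\frac1{2\kappa}\qquad\text{or}\qquad\norm{\hat\Theta(\Lambda^{\rm opt})-\Ts}^2\ge c\,\frac{p^2}n .
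\]
\end{theorem}

This holds however sparse $\Ts$ is, even for $\Ts=I$.

\begin{proof}
We work on the event that $S,S'\succeq I/(2\kappa)$, $\norm N_\infty\le\lambda/2$, and
\[
\norm N^2+\norm{N'}^2\lesssim\frac{p^2}n,\qquad\sum_e(N'_e)^4\lesssim\frac{p^2}{n^2},\qquad|\ip N{N'}|\lesssim\frac pn .
\]
It has probability at least $0.995$ by \eqref{eq:tails} and Markov's inequality. For the last bound, use $\mathbb E\ip N{N'}^2=\frac2n\mathbb E\operatorname{tr}(N\Sigma N\Sigma)\lesssim p^2/n^2$.

For every $\beta>0$ there is $\eta=\eta(\beta,\kappa)>0$ such that
\begin{equation}\label{eq:small}
\text{fewer than $\beta p^2$ entries satisfy }|N_e|<\eta/\sqrt n,
\end{equation}
except with probability $2^{p^2}(2C\eta)^{\beta p^2/2}\le2^{-p^2}$. This is Proposition~\ref{prop:density} with a union bound, and it also holds for $N'$. With $\beta=1/4$ it gives $\sum_e|N_eN'_e|\gtrsim p^2/n$. Since $|\ip N{N'}|\lesssim p/n$, we deduce that $\sum_e(N_eN'_e)_+\gtrsim p^2/n$.

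Suppose that $\Theta=\hat\Theta(\Lambda^{\rm opt})\in\cO$ and $\norm{W-\Sigma}\le\gamma p/\sqrt n$, with $\gamma$ a small constant. Then $\sum_e|Z_eZ'_e-N_eN'_e|\lesssim\gamma p^2/n$. By Proposition~\ref{prop:stationary},
\[
\frac{p^2}n\lesssim\sum_e(Z_eZ'_e)_+\le\norm Z\big(\norm{Z'_A}+\norm{Z'_B}\big)\lesssim\frac p{\sqrt n}\norm{Z'_B}.
\]
Hence $\norm{N'_B}\gtrsim p/\sqrt n$. As $\norm{N'_B}^4\le|B|\sum_e(N'_e)^4$, we get $|B|\ge2\beta p^2$ for a constant $\beta$ that does not depend on $\gamma$.

On $B$ we have $|W-\Sigma|_e\ge|N_e|$, since either $W_e=S_e$ or $|W-S|_e=\lambda\ge2|N_e|$. Applying \eqref{eq:small} with this $\beta$ gives $\norm{W-\Sigma}\ge\eta\sqrt\beta\,p/\sqrt n$. This is a contradiction if $\gamma<\eta\sqrt\beta$, and \eqref{eq:curv} concludes the proof.
\end{proof}

\section{Hypergradient descent}\label{sec:descent}

Let $\Theta=\hat\Theta(\Lambda)$ have support $E$. Let $\Gamma_E$ be the positive definite operator $H\mapsto(WHW)_E$ on symmetric matrices supported on $E$. Its eigenvalues are $\asymp1$ when $\Theta\in\cO$. The hypergradient formula of \cite{source} reads
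\begin{equation}\label{eq:hyper}
h(\Lambda)=\sign(\Theta)\odot\Gamma_E^{-1}(W-S')_E .
\end{equation}
It equals $\nabla\cL(\Lambda)$ at non-degenerate points, and we use it at all points. We study the iteration
\begin{equation}\label{eq:algo}
\Lambda_0=\lambda\mathbf 1\mathbf 1^\top,\qquad\Lambda_{t+1}=\Pi_{[0,\lambda]}\big(\Lambda_t-\rho\,h(\Lambda_t)\big),\qquad\Theta_t=\hat\Theta(\Lambda_t),
\end{equation}
where $\Pi_{[0,\lambda]}$ clips each entry to $[0,\lambda]$.

From now on, $s$ denotes the effective sparsity
\[
s=\sum_e\min\{1,(\Ts_e/\lambda)^2\},
\]
which is at most the number of nonzero entries of $\Ts$. For a connected component $V$ of the graph of $\Ts$, let $s_V$ be the same sum over $V\times V$. With $M=\max_i\sum_j|\Ts_{ij}|$, we measure the weak entries by
\[
w_0^2=\sum_{e:\,|\Ts_e|\le(1+4M^2)\lambda}(\Ts_e)^2,\qquad w^2=\min\{w_0^2,\ s\lambda^2\}.
\]

\begin{theorem}\label{thm:main}
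There are $K,c_0,c,C>0$, depending only on $\kappa$, with the following property. Suppose that
\[
\lambda\ge K\sqrt{\frac{\log p}n},\qquad\lambda^2\max_Vs_V\le c_0,\qquad0<\rho\le c_0 .
\]
With probability at least $1-1/p$, the iterates \eqref{eq:algo} are well defined and, for all $t\le n\lambda^2/\rho$,
\begin{equation}\label{eq:main}
\norm{\Theta_t-\Ts}^2\le C\Big(e^{-c\rho t}s\lambda^2+\frac sn+w^2\Big).
\end{equation}
The union of the supports of these iterates has at most $C(s+nw^2)$ entries.
\end{theorem}

Take $\lambda=K\sqrt{\log p/n}$ and $\rho=c_0$. The bound is always $O(s\log p/n)$. Its first term is $O(s/n)$ after $O(\log\log p)$ iterations, and at the explicit stopping time $\lfloor n\lambda^2/\rho\rfloor$. If the nonzero entries exceed $(1+4M^2)\lambda$, a signal condition of the same form as in \cite{clime}, then $w=0$ and the error is $O(s/n)$. The sample size condition is $n\gtrsim\max_Vs_V\log p$, so $p$ and $s$ may exceed $n$ when the graph has many components. The rest of this section proves the theorem.

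\paragraph{Reduction to one component}
For $c_0<\kappa^{-2}$, the hypotheses force $\lambda<1/\kappa\le\Ts_{ii}$. Thus $s_V\ge|V|$, $s\ge p$, and $n\ge K^2|V|\log p/c_0$. By \eqref{eq:tails}, with probability at least $1-1/(4p)$,
\begin{equation}\label{eq:event}
\norm N_\infty,\norm{N'}_\infty\le\frac{C\lambda}K\le\frac\lambda4,\qquad\text{all $V\times V$ blocks of $S$ and $S'$ are }\succeq\frac I{2\kappa}.
\end{equation}
We work on this event. Between two components, $|S_e|=|N_e|\le\lambda$. As long as the weights of these entries equal $\lambda$, the block-diagonal matrix made of the solutions on each component satisfies \eqref{eq:kkt}; this is the screening rule of \cite{witten,mazumder}. Then \eqref{eq:hyper} is block-diagonal too, and these weights do not move. So \eqref{eq:algo} runs separately on each component.

Until the last step of the proof, all matrices, as well as $s$, $w_0$ and $w$, refer to one component. The numbers $p$ and $M$ keep their global values. Implicit constants will not depend on $K$ or $c_0$, provided $K$ is large and $c_0$ is small.

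\paragraph{Perturbing the inner problem}
Let $\To$ be $\Ts$ with the entries of size at most $\lambda$ set to zero. It has at most $s$ nonzero entries, and $\norm{\To-\Ts}\le w\le\sqrt s\lambda$. In particular $\To\in\cO$. Part (i) below is the argument of \cite{rothman}.

\begin{proposition}\label{prop:perturb}
(i) Let $0\le\Lambda\le\lambda$, with $\Lambda=\lambda$ outside a set $Q$. Let $Y$ be symmetric, with $\norm Y_\infty\le\lambda$ and $\sqrt s\lambda+\norm{Y_Q}\le c$. Then \eqref{eq:inner}, with $\Sigma+Y$ in place of $S$, has a solution $\Theta\in\cO$, and
\[
\norm{\Theta-\Ts}\lesssim\sqrt s\lambda+\norm{Y_Q}.
\]
(ii) If $\Theta_1,\Theta_2\in\cO$ solve \eqref{eq:inner} for $(S_1,\Lambda_1)$ and $(S_2,\Lambda_2)$, and are both supported on $Q$, then
\[
\norm{\Theta_1-\Theta_2}\lesssim\norm{(S_1-S_2)_Q}+\norm{\Lambda_1-\Lambda_2}.
\]
\end{proposition}

\begin{proof}
(i) For $\Theta=\To+H\in\cO$, the objective exceeds its value at $\To$ by
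\[
\cD(\Theta,\To)+\ip{\Sigma-(\To)^{-1}}H+\sum_e\big[Y_eH_e+\Lambda_e(|\Theta_e|-|\To_e|)\big].
\]
The bracket is at least $-2\lambda|H_e|$ on the support of $\To$, at least $-|Y_eH_e|$ on the rest of $Q$, and nonnegative elsewhere. The total is therefore at least $c\norm H^2-C(\sqrt s\lambda+\norm{Y_Q})\norm H$. This is positive on a sphere of radius $\asymp\sqrt s\lambda+\norm{Y_Q}$. By convexity the minimum is attained inside that sphere.

(ii) By \eqref{eq:kkt}, $\ip{Z_2-Z_1}{\Theta_1-\Theta_2}\le\ip{\Lambda_2-\Lambda_1}{|\Theta_1|-|\Theta_2|}$. Add $\ip{S_2-S_1}{\Theta_1-\Theta_2}$ to both sides, and apply \eqref{eq:curv} and the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{A hidden convex objective}
Define
\[
U(\Lambda)=\Phi(\To,\Lambda)-\min_{\Theta\succ0}\Phi(\Theta,\Lambda).
\]
This is a maximum of affine functions of $\Lambda$. So it is convex, and $g(\Lambda)=|\To|-|\hat\Theta(\Lambda)|$ is a subgradient. Suboptimality gaps of this type have served as surrogates for bilevel problems when the ground truth is available \cite{geiping}. Here $\To$ is unknown. We show that \eqref{eq:algo} descends $U$ nonetheless, because $h$ is close to $g$ on the support.

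\begin{proposition}\label{prop:step}
Let $0\le\Lambda\le\lambda$, and let $\Lambda^+$ be the next iterate. Suppose that $\Theta=\hat\Theta(\Lambda)$ has support $E$ and error $R=\norm{\Theta-\Ts}\le c$, and that $\hat\Theta(\Lambda^+)\in\cO$. Let $\nu\ge\max(\norm{N_E},\norm{N'_E})$. Then
\begin{gather}
U(\Lambda)\lesssim R^2+w^2,\qquad R^2\lesssim U(\Lambda)+w^2,\label{eq:equiv}\\
\norm{h(\Lambda)-g(\Lambda)_E}\lesssim\nu+w_0+R^2,\label{eq:close}\\
U(\Lambda^+)\le(1-c\rho)\,U(\Lambda)+C\rho\,(\nu^2+w_0^2).\label{eq:contract}
\end{gather}
\end{proposition}

\begin{proof}
Write $\Delta=\Theta-\Ts$, $\sigma=\sign\Theta$ and $J=\{e:\sigma_e\ne\sign\Ts_e\}$. On $J$ we have $|\Ts_e|\le|\Delta_e|$. Also $\Delta_{E^c}=-\Ts_{E^c}$ has norm at most $\norm{\Ts_J}$.

Apply \eqref{eq:gap} with $\Theta_1=\To$. The terms of the sum vanish outside $J$, and on $J$ they are at most $2\lambda|\To_e|\le2(\Ts_e)^2\le2\Delta_e^2$. With \eqref{eq:curv} this gives \eqref{eq:equiv}.

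Next we bound the entries with a wrong sign. We have
\[
\Delta=\Ts(\Sigma-W)\Ts+\Ts(\Sigma-W)\Delta .
\]
Since $\norm{W-\Sigma}_\infty\le2\lambda$, the entries of the first term are at most $2M^2\lambda$. If $e\in J$ and $|\Ts_e|>4M^2\lambda$, the second term therefore has size at least $|\Ts_e|/2$ at $e$. That term has norm $\lesssim R^2$, so
\begin{equation}\label{eq:wrong}
\norm{\Ts_J}\le w_0+CR^2 .
\end{equation}

Let $H=\Gamma_E^{-1}(W-S')_E$, so that $h=\sigma\odot H$. From $W-\Sigma=-W\Delta\Sigma$ we obtain
\[
\Gamma_E(H+\Delta_E)=\big(-N'+W\Delta(W-\Sigma)+W\Ts_{E^c}W\big)_E .
\]
Hence $\norm{H+\Delta_E}\lesssim\nu+R^2+\norm{\Ts_J}$. Moreover,
\[
h-g_E=\sigma\odot(H+\Delta_E)+(\sigma\odot\Ts-|\To|)_E,
\]
and the last term has norm at most $2\norm{\Ts_J}+w$. With \eqref{eq:wrong} this proves \eqref{eq:close}.

The step $d=\Lambda^+-\Lambda$ is supported on $E$. By convexity and Proposition~\ref{prop:perturb}(ii), for $\rho$ small,
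\[
U(\Lambda^+)-U(\Lambda)\le\ip{g(\Lambda^+)}d\le\ip{g(\Lambda)}d+C\norm d^2\le\Big[\ip hd+\frac{\norm d^2}{2\rho}\Big]+\rho\norm{h-g_E}^2 .
\]
By \eqref{eq:kkt}, $Z_E=\sigma\odot\Lambda_E$. So there is a constant $a\in(0,1]$ with
\[
\ip h{\Lambda_E}=\ip{\Gamma_E^{-1}(Z+N-N')_E}{Z_E}\ge a\norm{\Lambda_E}^2-C\nu^2 .
\]
The step $d$ minimizes the bracket among feasible steps, and $-a\rho\Lambda_E$ is feasible. The bracket is thus at most $-a^2\rho\norm{\Lambda_E}^2/2+C\rho\nu^2$.

Finally, splitting the inner product over $E$ and $E^c$,
\[
R^2\lesssim\ip{\Sigma-W}\Delta\lesssim\big(\norm{\Lambda_E}+\nu\big)R+R\,\norm{\Ts_J}.
\]
By \eqref{eq:wrong} and $R\le c$, this gives $R^2\lesssim\norm{\Lambda_E}^2+\nu^2+w_0^2$. Altogether,
\[
U(\Lambda^+)-U(\Lambda)\le-c\rho R^2+C\rho\,(\nu^2+w_0^2+R^4).
\]
Absorbing $R^4$ and using \eqref{eq:equiv} proves \eqref{eq:contract}.
\end{proof}

\paragraph{Reading the noise adaptively}
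It remains to bound the noise on the supports, which depend on both samples. A union bound over supports would bring back the factor $\log p$. We use instead a continuous version of the description-length argument of adaptive data analysis \cite{dwork}.

For a pair $e$, let $\zeta_e=\sqrt n(N_e,N'_e)\in\bbR^2$. A \emph{rule} reads distinct pairs $e_1,e_2,\dots$, choosing $e_i$ as a measurable function of the previous answers $\zeta_{e_1},\dots,\zeta_{e_{i-1}}$.

\begin{proposition}\label{prop:read}
For each $m\ge0$, let $\mathcal R_m$ be a deterministic family of at most $p^{4m}$ rules. There is a function $\xi\ge0$ of the data of the component, with $\bbP(\xi>x)\le e^{-x}$, such that the following holds on the event \eqref{eq:event}. For every $m$, every rule in $\mathcal R_m$ and every $k\ge1$,
\[
\sum_{i\le k}\norm{\zeta_{e_i}}^2\le n\quad\Longrightarrow\quad\sum_{i\le k}\norm{\zeta_{e_i}}^2\lesssim k+m\log p+\xi .
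\]
\end{proposition}

\begin{proof}
Let $G$ be the event $S,S'\succeq I/(2\kappa)$ for this component. Fix a rule and $k$. Partition $\bbR^{2k}$ according to the sequence of pairs that the rule chooses when its answers are $z$. On each cell the pairs are fixed, so Proposition~\ref{prop:density} applies to each of the two independent samples. The cells are disjoint. Hence the law of the answers, restricted to $G$, has density at most $C^ke^{-c\norm z^2}$ on $\{\norm z^2\le n\}$. Integrating,
\[
\bbP\Big(G,\ y<\sum_{i\le k}\norm{\zeta_{e_i}}^2\le n\Big)\le C^ke^{-cy/2}.
\]
On $G$, let $\xi$ be the least nonnegative number for which all the implications hold with right-hand side $C_1(k+m\log p+\xi)$. Off $G$, let $\xi=0$. For $C_1$ large,
\[
\bbP(\xi>x)\le\sum_{k\ge1,\,m\ge0}p^{4m}C^ke^{-cC_1(k+m\log p+x)/2}\le e^{-x}.\qedhere
\]
\end{proof}

\paragraph{Predicting the supports}
Let $E_t$ be the support of $\Theta_t$ and $R_t=\norm{\Theta_t-\Ts}$. We build increasing sets $Q_t\supset E_0\cup\dots\cup E_t$, starting from $Q_{-1}=\emptyset$, and put
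\[
\nu_t^2=\norm{N_{Q_t}}^2+\norm{N'_{Q_t}}^2 .
\]
Call round $t$ \emph{regular} if $\sqrt s\lambda+\nu_{t-1}\le r$, where $r$ is a small constant, fixed before $c_0$. The rounds preceding a regular round are regular.

Let $t$ be regular. A weight moves only while its entry is in the support, so $\Lambda_t=\lambda$ outside $Q_{t-1}$. Let $\tilde\Theta_t$ solve \eqref{eq:inner} with weights $\Lambda_t$ and with $\Sigma+N_{Q_{t-1}}$ in place of $S$. By Proposition~\ref{prop:perturb}(i), both $\Theta_t$ and $\tilde\Theta_t$ lie in $\cO$, and
\begin{equation}\label{eq:crude}
R_t\lesssim\sqrt s\lambda+\nu_{t-1}\le r .
\end{equation}
Define the \emph{predicted} entries $P_t$, the \emph{unexpected} entries $X_t$, and the next set by
\[
P_t=\{e\notin Q_{t-1}:|\tilde W_t-\Sigma|_e\ge\lambda/2\},\quad X_t=E_t\setminus(Q_{t-1}\cup P_t),\quad Q_t=Q_{t-1}\cup P_t\cup X_t .
\]

\begin{proposition}\label{prop:count}
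If round $t$ is regular, then:
\begin{enumerate}
\item[(a)] $|X_t|\lesssim(\nu_t^2-\nu_{t-1}^2)/\lambda^2$, and $X_t=\emptyset$ whenever $P_t=\emptyset$;
\item[(b)] at least half of the entries of $P_t\cup X_t$ satisfy $|W_t-\Sigma|_e\ge\lambda/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\tilde\Theta_t$ is nonzero at $e\notin Q_{t-1}$, then $|\tilde W_t-\Sigma|_e=\lambda$ by \eqref{eq:kkt}. So $\Theta_t$ and $\tilde\Theta_t$ are both supported on $Q_t$, and Proposition~\ref{prop:perturb}(ii) gives $\norm{W_t-\tilde W_t}\lesssim\norm{N_{P_t\cup X_t}}$. Let $F=\{e:|W_t-\tilde W_t|_e\ge\lambda/4\}$. By \eqref{eq:event}, for $K$ large,
\[
|F|\le C\norm{N_{P_t\cup X_t}}^2/\lambda^2\le\tfrac12|P_t\cup X_t| .
\]
An entry of $X_t$ has $|W_t-\Sigma|_e\ge\lambda-|N_e|\ge3\lambda/4$ and $|\tilde W_t-\Sigma|_e<\lambda/2$. Hence $X_t\subset F$, which gives (a). The entries of $(P_t\cup X_t)\setminus F$ lie in $P_t$, so they satisfy the inequality in (b).
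\end{proof}

We now describe rules that read exactly the sets $Q_t$. They use $\Sigma$, and serve only in the proof. A \emph{hint} of length $m$ is a list of $m$ pairs, each with a rank in $\{1,\dots,p^2\}$. There are at most $p^{4m}$ hints of length $m$, and each defines a rule of $\mathcal R_m$ as follows. At the start of round $t$, the rule knows $\Lambda_t$, $Q_{t-1}$ and the noise on $Q_{t-1}$.
\begin{enumerate}
\item It computes $\tilde\Theta_t$ and reads the pairs of $P_t$ in lexicographic order.
\item While the rank of its next reading appears in the hint, it reads the corresponding pair.
\item It takes $Q_t$ to be the set read so far. It minimizes $\Phi(\cdot,\Lambda_t)$ over matrices supported on $Q_t$, and computes $\Lambda_{t+1}$ from this minimizer by \eqref{eq:hyper} and \eqref{eq:algo}.
\end{enumerate}
Step 3 uses $S$ and $S'$ only on $Q_t$. If an instruction is ill defined, or once $t>n\lambda^2/\rho$, the rule reads the remaining pairs in lexicographic order. Let $\xi$ be given by Proposition~\ref{prop:read} for these families.

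\begin{proposition}\label{prop:noise}
If round $t\le n\lambda^2/\rho$ is regular, then $n\nu_t^2\lesssim|Q_t|+\xi$.
\end{proposition}

\begin{proof}
List the pairs of $P_0,X_0,\dots,P_t,X_t$ in this order, lexicographically within each set. Take the hint made of the unexpected pairs and their ranks. By Proposition~\ref{prop:count}(a), a round that contributes any pair begins with a predicted one, so step 2 stops at the right place. Since $E_u\subset Q_u$, step 3 returns $\Theta_u$ in each round $u\le t$. By induction, the first readings of this rule are exactly the pairs of $Q_t$. The sum of their squared answers lies between $n\nu_t^2/2$ and $n\nu_t^2$. By (a), the hint has length $m\lesssim\nu_t^2/\lambda^2$.

By Proposition~\ref{prop:count}(b), $|P_t\cup X_t|\lesssim R_t^2/\lambda^2$. With \eqref{eq:event} and \eqref{eq:crude}, this gives $\nu_t^2\le\nu_{t-1}^2+CR_t^2\le1$ for $r$ small. Proposition~\ref{prop:read} thus applies, and
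\[
n\nu_t^2\lesssim|Q_t|+\frac{\nu_t^2\log p}{\lambda^2}+\xi\le|Q_t|+\frac{n\nu_t^2}{K^2}+\xi .
\]
For $K$ large, the middle term is absorbed by the left-hand side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\xi\le4\log p$, and let $t\le n\lambda^2/\rho$ be regular. By \eqref{eq:crude}, Proposition~\ref{prop:step} applies to each step $u<t$ with $\nu=\nu_u$, and $U(\Lambda_0)\lesssim s\lambda^2$. Iterating \eqref{eq:contract} and using \eqref{eq:equiv} gives $R_t^2\lesssim e^{-c\rho t}s\lambda^2+w_0^2+\nu_{t-1}^2$. Together with \eqref{eq:crude},
\begin{equation}\label{eq:R}
R_t^2\lesssim e^{-c\rho t}s\lambda^2+w^2+\nu_{t-1}^2 .
\end{equation}

Next we count the entries of $Q_t$. By Proposition~\ref{prop:perturb}(ii) and \eqref{eq:hyper}, $\norm{W_{u+1}-W_u}\lesssim\rho(R_u+\nu_u)$ for $u<t$. Proposition~\ref{prop:count}(b), a telescoping sum and the Cauchy--Schwarz inequality then give
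\begin{align*}
\lambda^2|Q_t|&\le32\sum_e\max_{u\le t}(W_u-\Sigma)_e^2\\
&\lesssim\norm{W_0-\Sigma}^2+\sum_{u<t}\norm{W_{u+1}-W_u}\big(2\norm{W_u-\Sigma}+\norm{W_{u+1}-W_u}\big)\\
&\lesssim s\lambda^2+\rho\sum_{u<t}(R_u^2+\nu_u^2).
\end{align*}
Insert \eqref{eq:R}, and use $\rho\sum_ue^{-c\rho u}\lesssim1$ and $\rho t\le n\lambda^2$. We obtain
\begin{equation}\label{eq:Q}
|Q_t|\lesssim s+nw^2+\frac\rho{\lambda^2}\sum_{u<t}\nu_u^2 .
\end{equation}
By Proposition~\ref{prop:noise},
\[
\nu_t^2\le C\Big(\frac{s+\xi}n+w^2\Big)+\frac{C\rho}{n\lambda^2}\sum_{u<t}\nu_u^2 .
\]
The same inequality holds at all earlier rounds, and $(1+C\rho/(n\lambda^2))^t\le e^C$. The discrete Gr\"onwall lemma yields
\begin{equation}\label{eq:nu}
\nu_t^2\lesssim\frac{s+\xi}n+w^2\lesssim s\lambda^2\le c_0 .
\end{equation}
For $c_0$ small, round $t+1$ is therefore regular. Round $0$ is regular, so all rounds $t\le n\lambda^2/\rho$ are. Substituting \eqref{eq:nu} in \eqref{eq:R} and \eqref{eq:Q},
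\begin{equation}\label{eq:block}
R_t^2\lesssim e^{-c\rho t}s\lambda^2+\frac{s+\xi}n+w^2,\qquad|Q_t|\lesssim s+\xi+nw^2 .
\end{equation}

We finally return to the whole graph. The variables $\xi_V$ of the components are independent and satisfy $\mathbb Ee^{\xi_V/2}\le2$. Thus $\max_V\xi_V\le4\log p$ and $\sum_V\xi_V\le6p\le6s$, except with probability $p^{-3}+2^pe^{-3p}\le1/(2p)$. Since $\sum_Vs_V=s$ and $\sum_Vw_V^2\le w^2$, summing \eqref{eq:block} over the components proves both claims.
\end{proof}

\section*{Conclusion}

Held-out likelihood overfits when it is minimized exactly over a matrix of weights. Following its hypergradient from a sparse scalar solution, on the other hand, removes the bias of the GLASSO at a linear rate and reaches an error that no scalar penalty attains. A constant step-size suffices, because the iteration approximately descends a convex function.

Theorem~\ref{thm:main} has three limits. It keeps the weights in $[0,\lambda]$ by projection, whereas the code of \cite{source} uses an exponential parametrization, which we have not analyzed. It says nothing beyond $n\lambda^2/\rho$ iterations. Finally, we do not know whether the factor $M^2$ in the definition of weak entries is necessary.

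\end{document}
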